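\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\acjs}{\textnormal{\textsc{acjs}}}
\newcommand{\cover}{\textnormal{\textsc{cover}}}

\title{Tight Bounds under SETH for Scheduling with Variable Release Dates on a Fixed Number of Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study total weighted flowtime on $m$ identical machines when release dates can be chosen freely up to a common arrival deadline. Mohr, Mej\'ia and Yuraszeck showed that this problem is NP-complete already for $m=1$. We strengthen their theorem to a tight conditional bound for every fixed $m\ge1$. For $n$ jobs with integer data and total processing time $P$, the problem can be solved in time $O(n^{m+1}P^{2m-1})$. Unless the Strong Exponential Time Hypothesis (SETH) fails, it cannot be solved in time $2^{o(n)}P^{2m-1-\varepsilon}$ for any $\varepsilon>0$. Under SETH, variable release dates thus raise the optimal exponent of $P$ from $m-1$ to $2m-1$.
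\end{abstract}

\section{Introduction}
This paper is about a scheduling problem introduced by Mohr, Mej\'ia and Yuraszeck \cite{MMY}. A planner decides when each job arrives and when it is processed on one of $m$ identical machines. All jobs must have arrived by a deadline $d$, and the planner pays for the weighted time that they spend in the system. One of the applications given in \cite{MMY} is a warehouse that can tell trucks when to come but closes its gate at a fixed hour.

The main theorem of \cite{MMY} is that the problem is NP-complete on a single machine. That theorem does not say how the running time must grow with the total processing time $P$ of the $n$ jobs. For the standard problem, in which $d=0$, this question was settled recently: under SETH, the optimal exponent of $P$ is $m-1$ \cite{BDW}. For $m\ge2$, this is also the best lower bound we know of for general $d$.

We prove three results. They hold for integer data and every fixed $m\ge1$.
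\begin{itemize}
\item Under SETH, no algorithm runs in time $2^{o(n)}P^{2m-1-\varepsilon}$ for any $\varepsilon>0$. This is our main result (Theorem~\ref{thm:main}). The $k$-Orthogonal Vectors hypothesis, which follows from SETH, already excludes time $n^{O(1)}P^{2m-1-\varepsilon}$.
\item A dynamic program solves the problem in time $O(n^{m+1}(d+1)^mP^{m-1})$ (Theorem~\ref{thm:dp}). Since one may assume $d<P$, the exponent $2m-1$ is attained.
\item Under SETH, time $n^{O(1)}(d+1)^aP^b$ with $a,b\ge0$ is achievable if and only if $b\ge m-1$ and $a+b\ge2m-1$ (Corollary~\ref{cor:region}).
\end{itemize}

\section{Problem Statement}
We are given a set $J$ of $n$ jobs with positive integer processing times $p_j$ and weights $w_j$, and an integer $d\ge0$. Every job receives a release date $r_j\le d$ and runs without interruption on one of the machines, starting at a time $S_j\ge\max\{0,r_j\}$. Its flowtime is $F_j=S_j+p_j-r_j$, and we minimize $\sum w_jF_j$. The problem is denoted $P_m|r_j\le d|\sum w_jF_j$ in \cite{MMY}.

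For given start times, the best release dates are $r_j=\min\{S_j,d\}$. Job $j$ then has the \emph{waiting time} $T_j=\max\{0,S_j-d\}$, and a schedule $\pi$ costs
\begin{equation}\label{eq:cost}
\phi(\pi)=\sum_{j\in J}w_jp_j+\sum_{j\in J}w_jT_j .
\end{equation}
The first sum does not depend on $\pi$. We call the second sum the \emph{waiting cost}. It is non-decreasing in the start times, so we only consider schedules without idle time. In particular, all start times are integers. If $d\ge P=\sum_jp_j$, then no job waits, so we assume $d<P$.

\begin{definition}
For fixed $m\ge1$, the problem $\acjs_m$ asks whether a given instance on $m$ machines has a schedule $\pi$ with $\phi(\pi)\le y$, where $y$ is a given threshold.
\end{definition}

Our lower bounds use two standard hypotheses. \emph{SETH} \cite{IP} states that for every $\zeta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\zeta)N})$. In the problem \emph{$k$-Orthogonal Vectors} ($k$-OV), we are given $k$ lists of $N$ binary vectors. We must decide whether one vector can be picked from each list such that, in every coordinate, some picked vector is $0$. The \emph{$k$-OV hypothesis} states that there are no $k\ge2$ and $\rho,\zeta>0$ for which $k$-OV in dimension at most $N^\rho$ can be solved in time $O(N^{k-\zeta})$. It is implied by SETH; see \cite{Wil,ABDN}.

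We write $[x]=\{1,\dots,x\}$. For a set $E$ of jobs, we write $p(E)=\sum_{j\in E}p_j$, and likewise for other job attributes. Logarithms have base $2$. Running times count arithmetic operations on integers whose length is proportional to that of the input numbers.

\section{Related Work}
The waiting time $T_j$ is the tardiness of $j$ with respect to the due date $d+p_j$. By (\ref{eq:cost}), solving our problem exactly is therefore the same as minimizing total weighted tardiness with \emph{equal slack} due dates, and our results apply to that problem as well. For its single machine case, Cheng, Ng, Yuan and Liu \cite{CNYL} proved NP-hardness in the ordinary sense and gave an $O(n^2P)$ algorithm and a fully polynomial approximation scheme. For a \emph{common} due date, dynamic programs go back to Lawler and Moore \cite{LM} and were developed for parallel machines in \cite{HSB}. Our algorithm adapts this technique. The novelty of this paper lies mainly in the lower bound.

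Abboud, Bringmann, Hermelin and Shabtay \cite{ABHS} showed that SETH excludes time $2^{o(n)}t^{1-\varepsilon}$ for subset sum with target $t$. Jansen and Kahler \cite{JK} transferred this bound to many scheduling problems. The reduction in \cite{MMY} also starts from subset sum. However, it adds a \emph{giant} job whose length is quadratic in the sum of the input numbers, so it yields only the exponent $1/2$.

For parallel machines, the closest work is that of Bringmann, D\"urr and W\k{e}grzycki \cite{BDW}. Their Theorem~1.3 states that, under SETH and for $m\ge2$, the problem $P_m||\sum w_jC_j$ cannot be solved in time $2^{o(n)}P^{m-1-\varepsilon}$ for any $\varepsilon>0$. This matches the classical dynamic program \cite{LM}. They also settle several other objectives, for which the optimal exponent is $m-1$ or $m$.

Our reduction builds on ideas from these papers. Giant jobs come from \cite{MMY}. From \cite{ABHS} we take the use of Behrend's average-free sets \cite{Beh} to enforce consistent choices, and of digit sums to count items. From \cite{BDW} we take groups of nearly equal jobs that must be split evenly, a part that collects all unused items, and weights that consist of a large multiple of $p_j$ plus a group term. Auxiliary numbers that control power sums were used in a subset sum reduction by Gandikota, Ghazi and Grigorescu \cite{GGG}. The new steps are a robust control of sums of squares that hardly enlarges the numbers (Lemmas~\ref{lem:bundles} and~\ref{lem:rigid}), and a way to force an even split between waiting and non-waiting jobs (Lemma~\ref{lem:second}).

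\section{Theoretical Problem Analysis}
This section proves the lower bound. Sec.~\ref{sec:idea} introduces the problem from which we reduce and explains the main difficulty. Sec.~\ref{sec:bundles} builds an arithmetic gadget, and Secs.~\ref{sec:normal} and~\ref{sec:giant} construct and analyze the scheduling instance. Sec.~\ref{sec:hard} derives the hardness results.

\subsection{Idea of the Reduction}\label{sec:idea}
We fix $m\ge1$ and put $K=2m-1$.

\begin{definition}
An instance of $\cover_K$ consists of $q$ families of $Z$ sets each. The sets are $X_{f,z}\subseteq[M]$, for $0\le f<q$ and $z\in[Z]$, and each has at most $D$ elements. Here $q,Z,M,D\ge1$. The question is whether $[M]$ can be covered by choosing at most $K$ sets from each family.
\end{definition}

We will place one giant job on each machine. The giants split the other jobs into $2m$ parts, one before and one after each giant. In a good schedule, $K$ of the parts have a prescribed length, and this forces each of them to encode one set from every family. The last part takes the remaining jobs. A part then has to distinguish only $Z^q$ choices, while the whole schedule distinguishes about $Z^{Kq}$. We obtain the exponent $K$ if we can keep $P$ close to $Z^q$.

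The usual way to control lengths is to take $w_j=p_j$. If a set $E$ of such jobs runs consecutively from time $d+G$, its waiting cost is
\[
G\,p(E)+\tfrac12p(E)^2-\tfrac12\sigma(E),\qquad\text{where }\sigma(E)=\sum_{j\in E}p_j^2 .
\]
In the standard problem, the terms $\sigma(E)$ add up to a constant. In our problem, their sum depends on which jobs wait, and it can easily outweigh the penalty for a part of slightly wrong length. We therefore construct jobs for which $\sigma(E)$ is close to a known value whenever $p(E)$ is close to $d$.

\subsection{Bundles with Equal Sums of Squares}\label{sec:bundles}
Each set of the covering instance will be represented by $h$ jobs. The next lemma provides the numbers that tie these jobs together.

\begin{lemma}\label{lem:bundles}
Fix an integer $\ell\ge1$. Given integers $Z\ge1$ and $h\ge11$, one can compute in time polynomial in $Z$ and $h$ positive integers
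\[
A,\qquad B=8h^2A+1,\qquad H=hAB,\qquad Q=32h^2H
\]
and numbers $\alpha_{z,\nu}=e_\nu H+\xi_{z,\nu}+\eta_{z,\nu}$, for $z\in[Z]$ and $\nu\in[h]$, with the following properties.
\begin{enumerate}
\item[(i)] $B\le h^{2\ell+6}Z^{1+2/\ell}$.
\item[(ii)] The numbers $e_\nu$, $\xi_{z,\nu}$ and $Q\eta_{z,\nu}$ are integers, with $|e_\nu|\le1$, $|\xi_{z,\nu}|<A$ and $|\eta_{z,\nu}|\le1/(4h)$. In particular, $|\alpha_{z,\nu}|\le2H$.
\item[(iii)] For each $z$, we have $\sum_\nu e_\nu=\sum_\nu\xi_{z,\nu}=\sum_\nu\eta_{z,\nu}=0$ and $\sum_\nu\alpha_{z,\nu}^2=2H^2$.
\item[(iv)] If the values $\xi_{z,\nu}$ sum to zero over a set of exactly $h$ pairs $(z,\nu)$, then this set is $\{z\}\times[h]$ for some $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=\lceil Z^{1/\ell}\rceil$, $R=\ell s^2(hs)^\ell$ and $A=h^2R$. Since $s\le2Z^{1/\ell}$, we have $B\le9h^4R\le36\,\ell2^\ell h^{\ell+4}Z^{1+2/\ell}$. This gives (i), because $36\le h^2$ and $\ell2^\ell\le h^\ell$.

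Choose distinct vectors $\mathbf v_z\in\{0,\dots,s-1\}^\ell$ for $z\in[Z]$, and put
\[
\psi_z=hR+\sum_{t=1}^{\ell}\mathbf v_z(t)\,(hs)^{t-1}+\|\mathbf v_z\|^2(hs)^\ell .
\]
Then $hR\le\psi_z<(h+1)R$. Let $\xi_{z,\nu}=\psi_z$ for $\nu<h$, and let $\xi_{z,h}=-(h-1)\psi_z$. These integers have absolute value below $A$, and they sum to zero for each $z$.

To prove (iv), suppose that $\kappa$ of the $h$ pairs have $\nu=h$. The sum over all $h$ pairs differs from $h^2R(1-\kappa)$ by at most $h(h-1)R$. Hence $\kappa=1$, and we have an equation $\psi_{z_1}+\dots+\psi_{z_{h-1}}=(h-1)\psi_z$. Cancel the terms $hR$. In base $hs$, the lowest $\ell$ digits produce no carries on either side, so
\[
\sum_t\mathbf v_{z_t}=(h-1)\mathbf v_z\quad\text{and}\quad\sum_t\|\mathbf v_{z_t}\|^2=(h-1)\|\mathbf v_z\|^2 .
\]
It follows that $\sum_t\|\mathbf v_{z_t}-\mathbf v_z\|^2=0$. Thus all $h$ pairs have first entry $z$, which proves (iv).

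It remains to equalize the sums of squares. Fix $z$ and let $\Theta=H^2-\binom h2\psi_z^2$, so that $H^2-A^2\le\Theta\le H^2$. Let $b_0=\lfloor Q\sqrt\Theta\rfloor$. The integer $Q^2\Theta-b_0^2$ lies between $0$ and $2b_0\le2QH$. By Lagrange's four-square theorem, it equals $b_1^2+\dots+b_4^2$ for non-negative integers $b_t$, which exhaustive search finds in polynomial time. Using $H>8hA^2$, we get
\[
0\le H-\frac{b_0}Q\le\frac{A^2}H+\frac1Q\le\frac1{4h},
\qquad
\frac{b_t}Q\le\sqrt{\frac{2H}Q}=\frac1{4h}\quad(1\le t\le4).
\]
Define
\[
\alpha_{z,2t+1}=\psi_z+\frac{b_t}Q,\qquad\alpha_{z,2t+2}=\psi_z-\frac{b_t}Q\qquad(0\le t\le4),
\]
and $\alpha_{z,\nu}=\xi_{z,\nu}$ for $\nu>10$. Take $e_1=1$, $e_2=-1$ and $e_\nu=0$ otherwise. This determines the $\eta_{z,\nu}$, and (ii) and the linear identities in (iii) follow. Finally, $\sum_\nu\alpha_{z,\nu}^2=h(h-1)\psi_z^2+2\Theta=2H^2$.
\end{proof}

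\subsection{The Normal Jobs}\label{sec:normal}
Fix $\ell\ge1$ and an instance of $\cover_K$. We may assume that every element lies in some set, since otherwise the answer is no. We also list every set $2m$ times in its family. This does not change the answer and multiplies $Z$ by a constant. From now on, therefore, $Z>K$, and \emph{every element lies in at least two sets of one family}. We apply Lemma~\ref{lem:bundles} with $h=\max\{11,2D\}$.

For each set $X_{f,z}$, we create $h$ \emph{data jobs} $(f,z,\nu)$, $\nu\in[h]$. Together they form a \emph{bundle} of family $f$. The job $j=(f,z,\nu)$ inherits the numbers $\alpha_j,e_j,\xi_j,\eta_j$ of the pair $(z,\nu)$. It also gets a \emph{level} $\lambda_j\in\{-M,\dots,M\}$. For each $c\in X_{f,z}$, one job of the bundle gets level $c$ and one gets level $-c$. All other jobs of the bundle get level $0$. The levels in a bundle thus sum to zero.

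Let $n_c$ be the number of data jobs of level $c$. For $c\ne0$, we have $n_c=n_{-c}\ge2$. Define the \emph{quotas}
\[
\tau_0=n_0,\qquad\tau_c=n_c-1\quad(c\ne0),\qquad\tau=\sum_c\tau_c .
\]
Note that $\tau_c\ge n_c/2$ and $\sum_cc\,\tau_c=0$. We add $2m\tau_c-n_c\ge0$ \emph{fillers} of level $c$. Data jobs and fillers are called \emph{normal}, and $J_0$ is the set of normal jobs. It contains exactly $2m\tau_c$ jobs of level $c$.

With the $m$ giants added later, the number of jobs is $n=2m\tau+m$. We have $2M+1\le n$ and $hq\le\tau\le n$. All scales are expressed through one large number:
\[
L=100\,mnQ(h+1)^q,\qquad U=L^3,\qquad V=L^4B^q,\qquad W=L^8B^q .
\]
Let $\theta_f=L+(h+1)^f$. The processing times and the deadline are
\begin{align*}
p_j&=W+V\theta_f+UB^f\alpha_j&&\text{for a data job $j$ of family $f$,}\\
p_j&=W+\lambda_j&&\text{for a filler $j$,}\\
d&=\tau W+Vh\textstyle\sum_f\theta_f .
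\end{align*}
These are integers because $Q$ divides $U$. Since $LV=W/L^3$, they satisfy
\begin{equation}\label{eq:near}
|p_j-W|\le\frac{2W}{L^3}\quad(j\in J_0),\qquad|d-\tau W|\le\frac{2nW}{L^3}.
\end{equation}

\begin{definition}
A set $E\subseteq J_0$ is \emph{regular} if $|E|=\tau$ and its data jobs form exactly one bundle of each family.
\end{definition}

The reference value for sums of squares is
\[
\Sigma=(\tau-hq)W^2+\sum_f\Bigl(h(W+V\theta_f)^2+2H^2U^2B^{2f}\Bigr).
\]
By Lemma~\ref{lem:bundles}(iii), the summand for $f$ is the value of $\sigma$ on any bundle of family $f$. In particular, $0\le\Sigma\le4nW^2$.

\begin{lemma}\label{lem:rigid}
Let $E\subseteq J_0$.
\begin{enumerate}
\item[(a)] If $E$ is regular, then $p(E)=d+\lambda(E)$. Otherwise, $|p(E)-d|\ge U/4$.
\item[(b)] In both cases, $|\sigma(E)-\Sigma|\le L^5W\,|p(E)-d|+n^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_f$ be the set of data jobs of family $f$ in $E$, and let $E'$ be the set of fillers in $E$. Then $p(E)-d=I_1+I_2+I_3+I_4$, where
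\begin{align*}
I_1&=W(|E|-\tau),&I_2&=V\sum_f(|E_f|-h)\theta_f,\\
I_3&=U\sum_fB^f\alpha(E_f),&I_4&=\lambda(E').
\end{align*}
By the choice of $L$,
\[
|I_2|\le2nLV<W,\qquad|I_3|\le2nHUB^q\le V/4,\qquad|I_4|\le nM\le U/4 .
\]

\emph{Case 1: $I_1\ne0$ or $I_2\ne0$.} Then $E$ is not regular, and $I_1+I_2$ is a non-zero multiple of $V$. Hence $|p(E)-d|\ge V/2$, which gives (a). Part (b) follows from $|\sigma(E)-\Sigma|\le4nW^2=8nL^4W\cdot V/2$.

In the remaining cases, $I_1=I_2=0$. Thus $|E|=\tau$ and
\[
L\sum_f(|E_f|-h)+\sum_f(|E_f|-h)(h+1)^f=0 .
\]
The second sum has absolute value at most $n(h+1)^q<L$, so both sums vanish. This means that $\sum_f|E_f|=hq$ and $\sum_f|E_f|(h+1)^f=(h+1)^q-1$. If some $|E_f|$ exceeded $h$, carrying would give a representation of $(h+1)^q-1$ in base $h+1$ with digit sum below $hq$, which is impossible. Therefore $|E_f|=h$ for all $f$. Expanding the squares now gives
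\begin{equation}\label{eq:squares}
\sigma(E)-\Sigma=\sum_f\chi_f+2WI_4+\sum_{j\in E'}\lambda_j^2,
\end{equation}
where
\[
\chi_f=2(W+V\theta_f)UB^f\alpha(E_f)+U^2B^{2f}\Bigl(\sum_{j\in E_f}\alpha_j^2-2H^2\Bigr).
\]
The last sum in (\ref{eq:squares}) is at most $n^3$. If $E_f$ is a bundle, then $\alpha(E_f)=0$ and $\chi_f=0$.

\emph{Case 2: $E$ is regular.} Then $I_3=0$, so $p(E)-d=I_4=\lambda(E)$. Part (b) follows from (\ref{eq:squares}).

\emph{Case 3: $I_1=I_2=0$, but some $E_f$ is not a bundle.} Put $E_{-1}=E_q=\emptyset$. Since $H=hAB$, we can write
\[
I_3=U\sum_{f=0}^{q}B^f\bigl(a_f+\eta(E_f)\bigr),\qquad a_f=hA\,e(E_{f-1})+\xi(E_f)\in\mathbb Z .
\]
We have $|\xi(E_f)|<hA$, so $a_f=0$ implies $\xi(E_f)=0$. For $f<q$, the set $E_f$ is then a bundle by Lemma~\ref{lem:bundles}(iv), and hence $\eta(E_f)=0$ and $\chi_f=0$.

Consequently, some $a_f$ is non-zero. Let $f^*$ be the largest such index. All terms of $I_3$ with $f>f^*$ vanish. For every $f$, we have $|\eta(E_f)|\le1/4$ and
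\[
|a_f+\eta(E_f)|\le h^2A+hA\le(B-1)/4 .
\]
Summing the geometric series gives $|I_3|\ge UB^{f^*}(1-\frac14-\frac14)$. Therefore
\begin{equation}\label{eq:gap}
|p(E)-d|\ge UB^{f^*}/4,
\end{equation}
which proves (a).

For (b), only the $\chi_f$ with $f\le f^*$ can be non-zero. From $W+V\theta_f\le2W$, $|\alpha_j|\le2H$ and $HUB^f\le W$, we get $|\chi_f|\le12hHWUB^f$. Using $hq\le n$, (\ref{eq:squares}) and (\ref{eq:gap}), we obtain
\[
|\sigma(E)-\Sigma|\le13nHWUB^{f^*}+n^3\le52nHW\,|p(E)-d|+n^3 .
\]
Since $52nH\le L$, this completes the proof.
\end{proof}

\subsection{Giant Jobs and Weights}\label{sec:giant}
Let $g=L^6$ and $G=gW$. The intended lengths of the parts after the giants are
\[
\mu_i=d\quad(1\le i<m),\qquad\mu_m=p(J_0)-Kd .
\]
For each $i\in[m]$, we add a \emph{giant} job with processing time $G_i=G+\tau W-\mu_i$. By (\ref{eq:near}),
\begin{equation}\label{eq:giant}
|G_i-G|=|\mu_i-\tau W|\le\frac{4mnW}{L^3}\le W .
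\end{equation}
In particular, $G_i>d$.

For $-M\le t\le M$, define
\[
x_t=\sum_{c\ge t}\tau_c,\qquad\gamma_t=2g-2x_t+1 .
\]
Then $1\le x_t\le n$ and $g\le\gamma_t\le2g$. A normal job $j$ gets the weight
\[
w_j=\Omega\,p_j+\omega_j,\qquad\text{where}\quad\Omega=\frac G{L^4},\quad\omega_j=\sum_{t=-M}^{\lambda_j}\gamma_t .
\]
With $\beta(x)=gx+\binom x2$, let
\begin{align*}
Y_1&=\frac12\Bigl(\sum_i(2G_i\mu_i+\mu_i^2)-\sigma(J_0)+m\Sigma\Bigr),\\
Y_2&=mW\sum_t\gamma_t\,\beta(x_t),\\
Y&=\Omega Y_1+Y_2+G/4 .
\end{align*}
The number $Y$ is an integer. Every giant gets the weight $|Y|+1$, and the threshold is $y=\sum_{j\in J}w_jp_j+Y$. This completes the instance. By (\ref{eq:cost}), it asks for a schedule with waiting cost at most $Y$.

Call a schedule \emph{proper} if every giant starts no later than $d$. Every schedule with waiting cost at most $Y$ is proper, because start times are integers. Since $G_i>d$, a proper schedule has exactly one giant on each machine, and we number the machines so that giant $i$ is on machine $i$. Let $J_i^-$ and $J_i^+$ be the sets of normal jobs before and after this giant. Put
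\[
u_i=d-p(J_i^-)\ge0,\qquad u=\sum_iu_i,\qquad v_i=p(J_i^+)-\mu_i .
\]
Since $\sum_i\mu_i=p(J_0)-md$, we have $\sum_iv_i=u$.

In a proper schedule, only the jobs in the sets $J_i^+$ wait. The waiting time of $j\in J_i^+$ is $G_i-u_i$ plus the total length of its predecessors in $J_i^+$. The waiting cost equals $\Omega\Phi_1+\Phi_2$, where
\[
\Phi_1=\sum_{j\in J_0}p_jT_j,\qquad\Phi_2=\sum_{j\in J_0}\omega_jT_j .
\]
We first show that $\Phi_1$ controls the lengths of all $2m$ parts.

\begin{lemma}\label{lem:first}
Every proper schedule satisfies
\[
\Omega(\Phi_1-Y_1)\ge\frac\Omega2\Bigl(Gu+\sum_iv_i^2\Bigr)-\frac G{16}.
\]
If all $u_i$ and $v_i$ are zero, then $\Omega(\Phi_1-Y_1)\le G/16$.
\end{lemma}

\begin{proof}
For any order of the jobs within the parts,
\[
2\Phi_1=\sum_i\Bigl(2(G_i-u_i)\,p(J_i^+)+p(J_i^+)^2-\sigma(J_i^+)\Bigr).
\]
Substitute $p(J_i^+)=\mu_i+v_i$. Using $G_i+\mu_i=G+\tau W$, $\sum_iv_i=\sum_iu_i$ and $\sum_i\sigma(J_i^+)=\sigma(J_0)-\sum_i\sigma(J_i^-)$, we obtain
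\[
2(\Phi_1-Y_1)=\sum_i\Bigl(v_i^2+2u_i\bigl(G+\tau W-p(J_i^+)\bigr)+\sigma(J_i^-)-\Sigma\Bigr).
\]
Lemma~\ref{lem:rigid}(b) gives $|\sigma(J_i^-)-\Sigma|\le L^5Wu_i+n^3$. Moreover, $p(J_i^+)\le2nW$ and $G\ge4nW+L^5W$. Hence the $i$-th summand is at least $v_i^2+Gu_i-n^3$. If $u_i=v_i=0$, it is at most $n^3$. Both claims follow from $\Omega mn^3/2\le G/16$.
\end{proof}

Next we show that $\Phi_2$ controls the levels of the waiting jobs. On its own, $\Phi_2$ would favor starting the jobs of high level before the deadline. The coefficients $\gamma_t$ are chosen so that, to first order, this gain is proportional to the level sum of the waiting jobs, and Lemma~\ref{lem:rigid}(a) fixes that sum. Let $x_{i,t}$ be the number of jobs of level at least $t$ in $J_i^+$, and let $\Delta_{i,t}=x_{i,t}-x_t$.

\begin{lemma}\label{lem:second}
Every proper schedule satisfies $\Phi_2-Y_2\ge-L^8G$. If $u=0$, then
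\[
\Phi_2-Y_2\ge\frac G2\sum_{i,t}\Delta_{i,t}^2-\frac G{16}.
\]
If $u=0$, all $\Delta_{i,t}$ are zero, and each $J_i^+$ is ordered by non-increasing level, then $\Phi_2-Y_2\le G/16$.
\end{lemma}

\begin{proof}
The first claim holds because $\Phi_2\ge0$ and $Y_2\le mW\cdot n\cdot2g\cdot2gn\le L^8G$.

Now let $u=0$. By the definition of $\omega_j$,
\[
\Phi_2=\sum_t\gamma_t\sum_i\ \sum_{j\in J_i^+,\ \lambda_j\ge t}T_j .
\]
If $j$ is the $s$-th job of $J_i^+$, then (\ref{eq:near}) and (\ref{eq:giant}) give $|T_j-(g+s-1)W|\le6mnW/L^3$. Replacing every $T_j$ by this approximation changes $\Phi_2$ by at most
\[
n\cdot2g\cdot n\cdot\frac{6mnW}{L^3}\le\frac G{16}.
\]
After the replacement, the innermost sum is at least $W\beta(x_{i,t})$. Equality holds if $J_i^+$ is ordered by non-increasing level. This proves the last claim, and it shows in general that
\begin{equation}\label{eq:phi2}
\Phi_2-Y_2\ge W\sum_{i,t}\gamma_t\bigl(\beta(x_{i,t})-\beta(x_t)\bigr)-\frac G{16}.
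\end{equation}
For every integer $\Delta$, we have
\begin{align}
2\gamma_t\bigl(\beta(x_t+\Delta)-\beta(x_t)\bigr)
&=\gamma_t(2g+2x_t-1)\Delta+\gamma_t\Delta^2\notag\\
&=4g^2\Delta-(2x_t-1)^2\Delta+\gamma_t\Delta^2\notag\\
&\ge4g^2\Delta+g\Delta^2,\label{eq:convex}
\end{align}
because $\Delta\le\Delta^2$ and $\gamma_t-(2x_t-1)^2\ge2g-2n-4n^2\ge g$.

It remains to show that $\sum_{i,t}\Delta_{i,t}=0$. Since $p(J_i^-)=d$, Lemma~\ref{lem:rigid}(a) shows that each $J_i^-$ is regular and has level sum zero. The set $J_0$ has $2m\tau$ jobs and level sum zero. Hence the sets $J_i^+$ together have $m\tau$ jobs and level sum zero. A job of level $c$ is counted for exactly $c+M+1$ values of $t$, so
\[
\sum_{i,t}x_{i,t}=(M+1)m\tau=m\sum_c(c+M+1)\tau_c=m\sum_tx_t .
\]
The linear terms therefore cancel when we insert (\ref{eq:convex}) into (\ref{eq:phi2}), and the second claim follows.
\end{proof}

\subsection{Hardness of the Problem}\label{sec:hard}
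We can now state the reduction. It does not depend on any hypothesis.

\begin{theorem}\label{thm:reduction}
Fix $m,\ell\ge1$. An instance of $\cover_{2m-1}$ can be transformed, in time polynomial in $q$, $Z$, $D$ and $M$, into an equivalent instance of $\acjs_m$ with $n=O(qZD)$ jobs, weights at most $P^3$, and
\[
\log P\le\Bigl(1+\frac2\ell\Bigr)q\log Z+O\bigl(\log Z+q\ell\log(2D)\bigr).
\]
The constants in both $O$-terms depend only on $m$.
\end{theorem}

\begin{proof}
\emph{From a cover to a schedule.} Since $Z>K$, we may assume that the cover uses exactly $K$ distinct indices $z$ in each family. Distribute the corresponding bundles over the $K$ parts
\begin{equation}\label{eq:parts}
J_1^-,\dots,J_m^-,\ J_1^+,\dots,J_{m-1}^+,
\end{equation}
so that each part gets one bundle of each family. Put all other bundles into $J_m^+$.

Let $c\ne0$. Each part in (\ref{eq:parts}) misses a data job of level $c$, because two bundles of one family contain such a job. The part $J_m^+$ also misses one, because $|c|$ is covered. So each of the $2m$ parts has at most $\tau_c$ data jobs of level $c$. The same is trivially true for $c=0$. We can thus distribute the fillers so that each part has exactly $\tau_c$ jobs of every level $c$.

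The parts in (\ref{eq:parts}) are now regular and have level sum zero. By Lemma~\ref{lem:rigid}(a), each has length $d$, and hence $p(J_m^+)=\mu_m$. On machine $i$, process $J_i^-$, then giant $i$, and then $J_i^+$ by non-increasing level. This schedule is proper, and all $u_i$, $v_i$ and $\Delta_{i,t}$ are zero. By Lemmas~\ref{lem:first} and~\ref{lem:second}, its waiting cost is at most $\Omega Y_1+Y_2+G/8\le Y$.

\emph{From a schedule to a cover.} A schedule with waiting cost at most $Y$ is proper and satisfies
\[
\Omega(\Phi_1-Y_1)+(\Phi_2-Y_2)\le G/4 .
\]
If $u\ge1$, then by Lemmas~\ref{lem:first} and~\ref{lem:second} the left side is at least $\Omega G/2-G/16-L^8G$. This exceeds $G/4$, since $\Omega\ge L^{10}$. Hence $u=0$, and the same lemmas give
\[
\frac\Omega2\sum_iv_i^2+\frac G2\sum_{i,t}\Delta_{i,t}^2\le\frac{3G}8 .
\]
It follows that all $\Delta_{i,t}$ are zero and that $|v_i|<\sqrt{G/\Omega}=L^2\le U/4$. By Lemma~\ref{lem:rigid}(a), all $K$ parts in (\ref{eq:parts}) are regular. Their bundles correspond to $K$ sets from each family.

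Let $c\in[M]$. Since $\Delta_{m,t}=0$ for all $t$, the part $J_m^+$ has exactly $\tau_c=n_c-1$ jobs of level $c$. So some data job of level $c$ lies in a part in (\ref{eq:parts}), and the set of its bundle contains $c$. The chosen sets therefore cover $[M]$.

\emph{Size.} We have $n\le2mqZh+m$ and $P\le2nW+m(G+W)\le L^{15}B^q$. Lemma~\ref{lem:bundles}(i) gives $\log B\le(1+2/\ell)\log Z+(2\ell+6)\log h$. Together with $Q\le4hB^2$, this yields $\log L=O(\log Z+q\ell\log h)$. The bound on $\log P$ follows; the initial replacement of $Z$ by $2mZ$ adds only $O(q)$.

Furthermore, $G\le P$, and each of the three terms in the definition of $Y_1$ has absolute value at most $P^2$. Hence $|Y|+1\le2P^3/L^4+L^8P+P\le P^3$. The normal weights are at most $P^2+P$. All numbers have polynomial length and can be computed in polynomial time.
\end{proof}

For the main theorem, we need the sparsification lemma \cite{IPZ,CIP} in the following form. For all $k$ and $\zeta>0$, there is a constant $\Gamma$ such that a $k$-CNF formula on $N$ variables can be written, in time $2^{\zeta N}N^{O(1)}$, as a disjunction of at most $2^{\zeta N}$ $k$-CNF formulas on the same variables, in each of which every variable occurs in at most $\Gamma$ clauses.

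\begin{theorem}\label{thm:main}
Let $m\ge1$ be fixed and let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] Under SETH, there is a $\delta>0$ such that $\acjs_m$ cannot be solved in time $O(2^{\delta n}P^{2m-1-\varepsilon})$.
\item[(b)] Under the $k$-OV hypothesis, $\acjs_m$ cannot be solved in time $n^{O(1)}P^{2m-1-\varepsilon}$.
\end{enumerate}
Both statements hold even if all weights are at most $P^3$.
\end{theorem}

\begin{proof}
We may assume $\varepsilon<1$.

(a) Suppose that such an algorithm exists for every $\delta>0$. Put $\zeta=\varepsilon/(6K)$ and $\ell=\lceil4/\zeta\rceil$. Let $k$ be arbitrary. Sparsify a given $k$-CNF formula on $N$ variables with parameter $\zeta$, and treat each resulting formula as follows.

For a constant $a$ chosen below, let $q=\lceil N/(Ka)\rceil$. Add unused variables and split the variables into $Kq$ blocks of size $a$. Assign $K$ blocks to each of $q$ families. The elements to be covered are the clauses and the blocks. For each block and each truth assignment to it, the family of the block gets one set. This set contains the block itself and all clauses that have a literal made true by the assignment. A cover with at most $K$ sets per family must choose exactly one assignment for each block. So a cover exists if and only if the formula is satisfiable.

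This covering instance has $Z=K2^a$ and $D=a\Gamma+1$. Theorem~\ref{thm:reduction} gives an equivalent instance of $\acjs_m$ with
\[
\log P\le(1+\zeta/2)\,qa+O\bigl(a+q\ell\log(2a\Gamma+2)\bigr).
\]
If $a$ is large enough in terms of $m$, $\zeta$ and $\Gamma$, this is at most $(1+\zeta)N/K+O(1)$. The number of jobs is at most $CN$ for a constant $C$. We run the assumed algorithm with $\delta=\zeta/C$. Up to polynomial factors, the total time is
\[
2^{\zeta N}\cdot2^{\zeta N}\cdot2^{(1+\zeta)(1-6\zeta)N}\le2^{(1-3\zeta)N}.
\]
Since $\zeta$ does not depend on $k$, this contradicts SETH.

(b) Suppose that there is an algorithm with running time $O(n^CP^{K-\varepsilon})$. Choose $\ell$ such that $(1+2/\ell)(K-\varepsilon)\le K-\varepsilon/2$. For a constant $q$ chosen below, consider $k$-OV with $k=Kq$ and dimension at most $N^\rho$, where $\rho=1/(q\ell)$.

Assign $K$ lists to each of $q$ families. The elements to be covered are the coordinates and the lists. Each vector gives the set that consists of its list and its zero coordinates. As in (a), this is an equivalent covering instance, now with $Z=KN$ and $D\le N^\rho+1$. Theorem~\ref{thm:reduction} yields $n=O(N^2)$ and $P=O(N^{(1+2/\ell)q+C'})$, where $C'$ depends only on $m$. The reduction takes time $O(N^{C''})$, where $C''$ does not depend on $q$. The total time is
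\[
O\bigl(N^{C''}+N^{k-\varepsilon q/2+2C+KC'}\bigr).
\]
For large $q$, this is $O(N^{k-1})$, which contradicts the $k$-OV hypothesis.
\end{proof}

\section{Solution Approach}
We now match the lower bound with a dynamic program in the style of \cite{LM,HSB}. It keeps two numbers per machine, and one linear relation between them leaves $2m-1$ degrees of freedom.

\begin{theorem}\label{thm:dp}
For every fixed $m\ge1$, an optimal schedule can be computed in time $O(n^{m+1}(d+1)^mP^{m-1})$, and hence in time $O(n^{m+1}P^{2m-1})$.
\end{theorem}

\begin{proof}
If $n\le m$, every job gets its own machine. Otherwise, some optimal schedule uses all machines, since the last job of a machine can be moved to an empty machine without increasing the cost. In such a schedule, let the \emph{border job} $s_i$ be the last job on machine $i$ that starts no later than $d$. The jobs after $s_i$ start later than $d$ in whatever order they are processed. Their waiting cost is thus their total weighted completion time minus a constant. As observed in \cite{MMY}, Smith's rule \cite{Smi} applies to them. We may therefore assume that they follow one fixed ordering of $J$ by non-increasing $w_j/p_j$.

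We try all of the at most $n^m$ choices of distinct jobs $s_1,\dots,s_m$. For each choice, we go through the other jobs in the fixed ordering. A state is a vector $(c_1,t_1,\dots,c_m,t_m)$. Here $c_i$ is the time still to be filled before $s_i$, and $t_i$ is the time at which machine $i$ currently finishes. The initial states are all vectors with $c_i\in\{0,\dots,d\}$ and $t_i=c_i+p_{s_i}$, and they have cost $0$. For the next job $j$ and each machine $i$, there are two transitions.
\begin{itemize}
\item If $p_j\le c_i$, place $j$ before $s_i$. This costs nothing and decreases $c_i$ by $p_j$.
\item Append $j$ to machine $i$. This costs $w_j\max\{0,t_i-d\}$ and increases $t_i$ by $p_j$.
\end{itemize}
After the last job, we require $c_1=\dots=c_m=0$. Every such path describes a schedule whose waiting cost is the cost of the path, because $s_i$ and its predecessors start no later than $d$. Conversely, the optimal schedule above corresponds to such a path. A cheapest path over all choices of border jobs therefore gives an optimal schedule.

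In every reachable state, $0\le c_i\le d$ and $1\le t_i\le d+P<2P$. Moreover, $\sum_i(t_i-c_i)$ equals the total processing time of the border jobs and the jobs placed so far. At each stage, $t_m$ is thus determined by the other coordinates, and there are $O((d+1)^mP^{m-1})$ states. There are at most $n$ stages and $2m$ transitions per state, which gives the running time.
\end{proof}

The two bounds together determine which powers of $d$ and $P$ can occur in a running time.

\begin{corollary}\label{cor:region}
Assume SETH, and fix $m\ge1$ and real numbers $a,b\ge0$. Then $\acjs_m$ can be solved in time $n^{O(1)}(d+1)^aP^b$ if and only if $b\ge m-1$ and $a+b\ge2m-1$.
\end{corollary}

\begin{proof}
Recall that $d+1\le P$. If both inequalities hold, then $(d+1)^mP^{m-1}\le(d+1)^aP^b$, and Theorem~\ref{thm:dp} applies. Conversely, such an algorithm runs in time $n^{O(1)}P^{a+b}$, so $a+b\ge2m-1$ by Theorem~\ref{thm:main}. For $d=0$, it solves $P_m||\sum w_jC_j$ in time $n^{O(1)}P^b$. Hence $b\ge m-1$ by \cite[Theorem~1.3]{BDW} if $m\ge2$, and trivially if $m=1$.
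\end{proof}

\section{Conclusion}
We have strengthened the NP-completeness of $P_m|r_j\le d|\sum w_jF_j$ to a bound that is tight under SETH: for every fixed $m$, the optimal exponent of the total processing time is $2m-1$. Mohr, Mej\'ia and Yuraszeck suggested that their problem is harder than the standard problem $P_m||\sum w_jC_j$. Under SETH, this is true in a precise sense, since variable release dates have the same effect on the exponent as doubling the number of machines.

Some questions remain open. We do not know whether the factor $n^{m+1}$ in Theorem~\ref{thm:dp} can be made linear in $n$. Our hard instances also have $d$ close to $P$ on a logarithmic scale. For $m\ge2$ and $d\approx P^\kappa$ with a fixed $0<\kappa<1$, our results therefore do not decide whether the dependence $d^mP^{m-1}$ is optimal.

\end{document}
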